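\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[definition]{Remark}

\newcommand{\Relu}{\operatorname{ReLU}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[Bounded components of ReLU decision regions]{On cyclic hyperplane arrangements and the maximal number of bounded components of a ReLU decision region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M(n,m)$ be the largest number of bounded connected components of a decision region of a ReLU network $\R^n\to\R^m\to\R$. Grigsby and Lindsey showed that at width $m=n+1$ a transversal threshold yields at most one such component. We determine $M(2,m)$ and $M(3,m)$ exactly for every $m$. For all $n\ge2$ and $m\ge4n$, we show that $M(n,m)$ equals $\binom{\lceil m/2\rceil}{n}$ up to a factor $\exp O(\min\{\sqrt n\log n,\,n^2/m\})$. This gives the exact exponential growth rate when $m/n$ tends to a constant $\alpha\ge4$, and it shows that the maximum over all input dimensions is $2^{m/2-o(m)}$. We also prove that for $k\ge3n$ the largest number of strict local maxima at width $2k-1$ is exactly $\binom kn$. The lower bounds come from a family of networks built on cyclic hyperplane arrangements.
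\end{abstract}

\maketitle

\section{Introduction}

A neural network can only model a labeled data set faithfully if its architecture is able to produce regions of the right shape. Topology gives a robust way to measure this ability, a point of view introduced by Bianchini--Scarselli \cite{BS}. The most basic case is that of a class made up of several separate clusters, and it leads to an extremal question: {\em How many bounded pieces can a decision region have, given the input dimension and the number of neurons?}

We study this question for ReLU networks with one hidden layer and no skip connections. Throughout, a {\em network of width $m$ on $\R^n$} is a function
\begin{equation}\label{eq:net}
F(x)=c_0+\sum_{i=1}^m c_i\Relu(A_i(x)),
\end{equation}
where $\Relu(y)=\max\{0,y\}$, the $c_i$ are real numbers, and the $A_i:\R^n\to\R$ are affine. Its {\em decision regions} at a threshold $t\in\R$ are
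\[
Y_F(t):=F^{-1}((t,\infty)),\qquad N_F(t):=F^{-1}((-\infty,t)).
\]
Let $M(n,m)$ be the maximum, over all such $F$ and $t$, of the number of bounded connected components of $Y_F(t)$. Since $N_F(t)=Y_{-F}(-t)$, the other decision region has the same maximum. Clearly $M(n,m)$ is nondecreasing in $m$.

For $n\ge2$, results of Beise--Dias Da Cruz--Schr\"oder \cite{BDS}, Hanin--Sellke \cite{HS} and Johnson \cite{Johnson} give $M(n,m)=0$ when $m\le n$. Our starting point is the theorem of Grigsby--Lindsey \cite[Thm.~6]{GL} on the next width: if $m=n+1$ and the threshold is transversal, there is at most one bounded component. Their proof rests on the fact that any two vertices of an arrangement of $n+1$ hyperplanes are adjacent, which fails at larger widths. For general widths, the closest work we know is that of Ergen--Grillo \cite{EG}. They bound Betti numbers from above by counting linear regions, and from below by a folding construction for deeper networks. For one hidden layer, counting linear regions gives $M(n,m)\le r_n(m)$, where
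\[
r_n(m):=\sum_{i=0}^n\binom mi .
\]
See also \cite{GLM} for piecewise linear Morse theory of ReLU networks, \cite{Masden} for computations on random networks, and \cite{Beshkov} for the topology of the image of a network.

Our first result answers the question completely in dimensions two and three.

\begin{theorem}\label{thm:exact}
For every $k\ge2$,
\[
M(2,2k-1)=\binom k2,\qquad M(2,2k)=\binom k2+1 .
\]
For every $k\ge4$,
\[
M(3,2k-1)=\binom k3,\qquad M(3,2k)=\binom k3+k .
\]
The remaining nonzero values are $M(3,4)=1$, $M(3,5)=2$ and $M(3,6)=4$.
\end{theorem}

The first values are as follows. The result of \cite{GL} corresponds to the first nonzero entry of each row.
\[
\begin{array}{c|cccccccccc}
m&3&4&5&6&7&8&9&10&11&12\\ \hline
M(2,m)&1&2&3&4&6&7&10&11&15&16\\
M(3,m)&0&1&2&4&4&8&10&15&20&26
\end{array}
\]

The same binomial coefficient governs higher dimensions. If we count local maxima instead of components, we again get an exact formula. Let $L(n,m)$ be the largest number of strict local maxima of a network of width $m$ on $\R^n$.

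\begin{theorem}\label{thm:maxima}
For all $k>n\ge1$ we have $L(n,2k-1)\ge\binom kn$. Equality holds whenever $k\ge3n$.
\end{theorem}

Components are harder to produce than local maxima, because one threshold has to separate all of them at once. We show that this costs little, uniformly in the dimension and the width.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $C$ such that for all $n\ge2$ and $m\ge4n$,
\[
\left|\log M(n,m)-\log\binom{\lceil m/2\rceil}{n}\right|\le C\min\left\{\sqrt n\log n,\ \frac{n^2}{m}\right\}.
\]
\end{theorem}

In particular, $M(n,m)\sim\binom{\lceil m/2\rceil}{n}$ whenever $m/n^2\to\infty$, whether or not $n$ is fixed. The estimate also gives the growth rate when the width is a fixed multiple of the dimension, and the best that can be done with a given number of neurons. Let $H(x)=-x\log_2x-(1-x)\log_2(1-x)$.

\begin{theorem}\label{thm:rates}
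For every real $\alpha\ge4$,
\[
\lim_{n\to\infty}\frac1n\log_2M(n,\lceil\alpha n\rceil)=\frac\alpha2\,H\!\left(\frac2\alpha\right).
\]
Moreover, as $m\to\infty$,
\[
2^{m/2-O(\sqrt m\log m)}\le\max_{n}M(n,m)\le2^{\lfloor m/2\rfloor}.
\]
\end{theorem}

For example, $M(n,4n)=4^{n+o(n)}$, whereas counting linear regions only gives the upper bound $(256/27)^{n+o(n)}$. We do not determine $M(n,m)$ exactly for general $n\ge4$, nor the growth rate for $1<\alpha<4$.

Our upper bounds require no genericity or transversality, and our examples can be taken to have both properties (Remark~\ref{rem:generic}). The upper bounds are short. They combine the idea from \cite{GL} of locating a maximum in each bounded component with the standard splitting of a ReLU network into a difference of convex functions (cf.~\cite{ZNL}).

The main work lies in the constructions. We regard $\R^n$ as the space of monic polynomials of degree $n$, and place $k$ neurons along the hyperplanes of polynomials vanishing at $k$ fixed points. This is the classical {\em cyclic arrangement} (cf.~\cite{Ziegler}), and its role here resembles that of the cyclic polytope in the Upper Bound Theorem \cite{McMullen}. The key observation is that $k-1$ further neurons suffice to make {\em all} $\binom kn$ vertices of this arrangement local maxima. We also use two familiar devices. One is to enforce constraints by large piecewise linear penalties \cite{Zangwill}. The other is to multiply the number of extrema by adding functions of disjoint sets of variables, as in \cite{AHW}.

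Section~\ref{sec:upper} contains the upper bounds. Section~\ref{sec:cyclic} builds the cyclic networks and gives a criterion for detecting their bounded components. The last two sections are independent of each other: Section~\ref{sec:low} proves Theorem~\ref{thm:exact}, and Section~\ref{sec:high} proves Theorems~\ref{thm:maxima}--\ref{thm:rates}.

\section{Signs of neurons and obstructions to bounded components}\label{sec:upper}

In \eqref{eq:net}, absorb the constant summands into $c_0$ and the factors $|c_i|$ into the $A_i$. This puts the network in the form
\begin{equation}\label{eq:signed}
F=c_0+\sum_{i=1}^p\Relu(a_i)-\sum_{j=1}^q\Relu(b_j),\qquad p+q\le m,
\end{equation}
where the $a_i$ and $b_j$ are nonconstant affine functions.

\begin{definition}
A point $x\in\R^n$ is a {\em peak} of $F$ if it is a local maximum and $F$ is not constant on any segment of positive length with midpoint $x$.
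\end{definition}

Every strict local maximum is a peak.

\begin{lemma}\label{lem:peak}
Every bounded component $U$ of $Y_F(t)$ contains a peak.
\end{lemma}

\begin{proof}
The set $U$ is open, and $F=t$ on $\partial U$. So the maximizers of $F$ on $\overline U$ form a nonempty compact set $Z\subset U$ of local maxima. Choose $x\in Z$ of largest Euclidean norm. If $F$ were constant on a segment of positive length with midpoint $x$, this segment would lie in $U$, and hence in $Z$. But one of its endpoints has larger norm than $x$.
\end{proof}

\begin{proposition}\label{prop:upper}
Let $F$ be as in \eqref{eq:signed}, and let $t\in\R$. The number of bounded components of $Y_F(t)$ and the number of strict local maxima of $F$ are both at most
\[
\min\left\{r_n(p),\binom qn\right\}.
\]
\end{proposition}

\begin{proof}
An arrangement of at most $p$ hyperplanes in $\R^n$ has at most $r_n(p)$ regions \cite{Zaslavsky}. Apply this to the hyperplanes $\{a_i=0\}$. The closures of the regions cover $\R^n$, and $F$ is concave on each of them. Each closure therefore meets $Y_F(t)$ in a convex set and contains at most one strict local maximum. This gives the bound $r_n(p)$.

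For the other bound, it suffices by Lemma~\ref{lem:peak} to count peaks. Let $x$ be a peak, and let $J=\{j:b_j(x)=0\}$. Suppose that the linear parts of the $b_j$, $j\in J$, all vanish on some vector $y\ne0$. Then every function $s\mapsto\Relu(b_j(x+sy))$, $1\le j\le q$, is affine near $0$, so $s\mapsto F(x+sy)$ is convex near $0$. A convex function is constant near an interior local maximum, which contradicts the definition of a peak. Hence $x$ is the unique common zero of some $n$ of the $b_j$. There are at most $\binom qn$ such points.
\end{proof}

\begin{corollary}\label{cor:upper}
For $k\ge2$ and $m\ge1$,
\begin{gather*}
M(n,2k)\le r_n(k-1)=\sum_{0\le i\le n/2}\binom k{n-2i},\\
M(n,2k-1)\le\max\left\{\binom kn,r_n(k-2)\right\},\qquad M(n,m)\le2^{\lfloor m/2\rfloor}.
\end{gather*}
The same bounds hold for $L$.
\end{corollary}

\begin{proof}
The identity for $r_n(k-1)$ follows from Pascal's rule. If $q\le k$, Proposition~\ref{prop:upper} gives the bound $\binom kn\le r_n(k-1)$. If $q>k$, then $p\le k-1$ at width $2k$, and $p\le k-2$ at width $2k-1$. The last bound follows from $r_n(p)\le2^p$ and $\binom qn\le2^q$.
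\end{proof}

\section{Cyclic hyperplane arrangements and their networks}\label{sec:cyclic}

Fix $k>n\ge1$ and real numbers $z_1<\dots<z_k$, which we call {\em nodes}. Write $[k]=\{1,\dots,k\}$. We identify $\R^n$ with the set of monic real polynomials $f(z)$ of degree $n$ by taking coefficients. The evaluations
\[
b_j(f):=f(z_j),\qquad j\in[k],
\]
are affine functions on $\R^n$, and their zero sets form the cyclic arrangement. Any $n$ of the $b_j$ are affine coordinates on $\R^n$. The {\em vertices} of the arrangement are the polynomials
\[
v_S(z):=\prod_{j\in S}(z-z_j),\qquad S\subseteq[k],\ |S|=n.
\]

\subsection{Sign codings}

\begin{definition}
A {\em pattern} is a subset $D\subseteq[k]$ with $|D|\equiv n\pmod2$. Its {\em signs} and its {\em cell} are
\begin{align*}
\theta_l(D)&:=(-1)^{|\{j\in D\,:\,j>l\}|}\qquad(0\le l\le k),\\
K_D&:=\{f:\ \theta_{j-1}(D)b_j(f)\ge0\text{ and }\theta_j(D)b_j(f)\ge0\text{ for all }j\in[k]\}.
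\end{align*}
\end{definition}

Patterns correspond bijectively to sign sequences $(\theta_0,\dots,\theta_k)$ with $\theta_0=(-1)^n$ and $\theta_k=1$, and $j\in D$ exactly when $\theta_{j-1}\ne\theta_j$. Thus every $f\in K_D$ vanishes at $z_j$ for all $j\in D$. It follows that $K_D=\emptyset$ if $|D|>n$. If $|S|=n$, then $K_S=\{v_S\}$, since for $j\notin S$ the sign of $v_S(z_j)$ is $\theta_{j-1}(S)=\theta_j(S)$.

Now choose any affine functions $u_0,u_1,\dots,u_{k-1}$ on $\R^n$ and any positive weights $w_1,\dots,w_k$. Put $a_l:=w_lb_l+w_{l+1}b_{l+1}+u_l$ for $1\le l<k$, and
\begin{equation}\label{eq:cyclic}
F:=u_0+(-1)^nw_1b_1+w_kb_k+\sum_{l=1}^{k-1}|a_l|-2\sum_{j=1}^kw_j|b_j|.
\end{equation}
To each pattern $D$ we attach a {\em value} and a {\em penalty}:
\begin{align*}
V_D&:=u_0+\sum_{l=1}^{k-1}\theta_l(D)u_l,\\
P_D&:=\sum_{j=1}^kw_j\Big(2|b_j|-\big(\theta_{j-1}(D)+\theta_j(D)\big)b_j\Big).
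\end{align*}
The value is affine and does not depend on the weights. Every summand of the penalty is nonnegative, and $P_D(f)=0$ if and only if $f\in K_D$.

\begin{lemma}\label{lem:max}
We have $F=\max_D(V_D-P_D)$, where $D$ ranges over all patterns.
\end{lemma}

\begin{proof}
Write $|a_l|=\max_{\theta_l=\pm1}\theta_la_l$. With $\theta_0=(-1)^n$ and $\theta_k=1$, a choice of these signs is the same as a pattern $D$, and
\begin{equation}\label{eq:collect}
u_0+(-1)^nw_1b_1+w_kb_k+\sum_{l=1}^{k-1}\theta_la_l=V_D+\sum_{j=1}^kw_j(\theta_{j-1}+\theta_j)b_j.
\end{equation}
Now subtract $2\sum_jw_j|b_j|$.
\end{proof}

\subsection{Realization at width $2k-1$}

For arbitrary weights, \eqref{eq:cyclic} is the sum of a network of width $2k-1$ and an affine function. To get exact results we must remove this affine function without spending a neuron on it.

\begin{lemma}\label{lem:realize}
Fix the nodes and $u_0,\dots,u_{k-1}$. For all sufficiently large $R$ there are positive weights $w_j=w_j(R)$, each tending to infinity with $R$, for which \eqref{eq:cyclic} is a network of width $2k-1$.
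\end{lemma}

\begin{proof}
For $\varepsilon=\pm1$ we have $|y|=2\Relu(-\varepsilon y)+\varepsilon y$. Apply this identity to $a_l$ with $\varepsilon=\theta_l([n])$. Apply it to $b_j$ with $\varepsilon=(-1)^{n-j}$ if $j\le n+1$, and with $\varepsilon=1$ otherwise. The sum $\theta_{j-1}([n])+\theta_j([n])$ equals $0$ for $j\le n$ and $2$ for $j>n$. So by \eqref{eq:collect}, $F$ is a linear combination of $2k-1$ ReLU terms plus the affine function
\begin{equation}\label{eq:residual}
V_{[n]}+2\sum_{j=1}^n(-1)^{n+1-j}w_jb_j+4w_{n+1}b_{n+1}.
\end{equation}

Comparing leading coefficients in the Lagrange interpolation formula gives
\[
\sum_{j=1}^{n+1}\gamma_jb_j=1,\qquad\text{where }\gamma_j=\prod_{i\in[n+1]\setminus\{j\}}(z_j-z_i)^{-1}
\]
has sign $(-1)^{n+1-j}$. In particular $b_1,\dots,b_{n+1}$ span the affine functions, so $V_{[n]}=\sum_{j=1}^{n+1}\nu_jb_j$ for some constants $\nu_j$. Set
\[
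w_j=(-1)^{n+1-j}\,\frac{R\gamma_j-\nu_j}2\quad(j\le n),\qquad w_{n+1}=\frac{R\gamma_{n+1}-\nu_{n+1}}4,
\]
and $w_j=R$ for $j>n+1$. All the weights tend to $+\infty$, and \eqref{eq:residual} is the constant $R$.
\end{proof}

We write $F_R$ for the resulting network.

\subsection{Detecting bounded components}

Let $c$ be one more affine function on $\R^n$, called the {\em cutoff}. We allow $c=0$. For each pattern $D$, define the closed set
\[
X_D:=\{f\in K_D:\ V_D(f)\ge0,\ c(f)\le0\}.
\]

\begin{definition}
A pattern $D$ is {\em isolated} if $X_D$ is bounded, contains a point at which $V_D>0$, and is disjoint from $X_E$ for every pattern $E\ne D$.
\end{definition}

\begin{proposition}\label{prop:criterion}
If there are at least $N$ isolated patterns, then $M(n,2k)\ge N$. If in addition $c=0$, then $M(n,2k-1)\ge N$.
\end{proposition}

\begin{proof}
The function $G_R:=F_R-R\Relu(c)$ is a network of width $2k$, and of width $2k-1$ if $c=0$. For isolated $D$, let $Q_D$ be the closed $\delta$-neighborhood of the compact set $X_D$. Choose $\delta>0$ so small that the $Q_D$ are pairwise disjoint and $Q_D\cap X_E=\emptyset$ for all patterns $E\ne D$.

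Let $f\in\partial Q_D$, and let $E$ be any pattern, possibly $D$. Then $f\notin X_E$, so $V_E(f)<0$, or $f\notin K_E$, or $c(f)>0$. In each case there is a neighborhood of $f$ on which
\[
V_E-P_E-R\Relu(c)<0
\]
for all large $R$. In the first case this holds because the subtracted terms are nonnegative. In the other two cases, one of the subtracted terms tends to infinity uniformly near $f$.

By Lemma~\ref{lem:max} and compactness, $G_R<0$ on every $\partial Q_D$ when $R$ is large. On the other hand, $G_R\ge V_D$ on $X_D$, so $G_R$ is positive somewhere in $Q_D$. Hence each $Q_D$ contains a component of $Y_{G_R}(0)$.
\end{proof}

\section{Exact maxima in dimensions two and three}\label{sec:low}

In these two dimensions, the values and the cutoff can be chosen so that every pattern with $|D|\le n$ is isolated.

\subsection{The plane}

\begin{proposition}\label{prop:two}
For $k\ge3$, $M(2,2k-1)\ge\binom k2$ and $M(2,2k)\ge\binom k2+1$.
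\end{proposition}

\begin{proof}
Take any nodes. Put $b=b_1+\dots+b_k$, and choose a constant $A>\max_S|b(v_S)|$. Let $u_1=\dots=u_{k-1}=-A$, and choose $u_0$ so that $V_\emptyset=b-A$. For $i<j$ we then have
\[
V_{\{i,j\}}=b-A+2A(j-i).
\]
So $V_S(v_S)>0>V_\emptyset(v_S)$ for every two-element set $S$. It follows that all these patterns are isolated, both for the cutoff $c=0$ and for the cutoff $c=b-2A$.

For the second cutoff,
\[
X_\emptyset=\{f:\ b_j(f)\ge0\text{ for all }j,\ A\le b(f)\le2A\}.
\]
This set contains no vertex. It is bounded, since $0\le b_1,b_2\le2A$ on it. The polynomial $v_{\{1,2\}}$ is nonnegative at every node, and adding a suitable positive constant to it gives a point of $X_\emptyset$ with $b=2A$. There $V_\emptyset=A>0$. Thus $\emptyset$ is isolated as well, and Proposition~\ref{prop:criterion} gives both bounds.
\end{proof}

\subsection{Three-dimensional space}

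Let $n=3$ and $k\ge4$. We write $V_j,K_j,X_j$ for the objects attached to the pattern $\{j\}$. Thus $K_j$ consists of the polynomials $(z-z_j)g(z)$, where $g$ is a monic quadratic that is nonnegative at all nodes other than $z_j$.

The affine functions $V_1,\dots,V_k$ can be prescribed freely, by taking $u_0=(V_1+V_k)/2$ and $u_l=(V_l-V_{l+1})/2$ for $1\le l<k$. For $i<j<l$, the sign sequence of $\{i,j,l\}$ is $\theta(\{i\})-\theta(\{j\})+\theta(\{l\})$. Hence
\begin{equation}\label{eq:triple}
V_{\{i,j,l\}}=V_i-V_j+V_l.
\end{equation}

We use the nodes
\[
z_1=0,\qquad z_j=\frac{9^j}{1+9^j}\quad(1<j<k),\qquad z_k=1.
\]
Put $B_j=\sqrt{z_j(1-z_j)}$, so that $B_1=B_k=0$. For a monic polynomial $f$, let $e(f)$ be the sum of its complex roots. In each fixed degree this is an affine function of $f$. With a small $\eta>0$ to be chosen, define
\begin{align*}
V_1(f)&=\eta\,\big(2z_2-e(f)\big),\\
V_j(f)&=B_j\left(\frac{f(1)}{1-z_j}-\frac{f(0)}{z_j}-1\right)\qquad(1<j<k),\\
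V_k(f)&=\eta\,\big(e(f)-1-2z_{k-1}\big).
\end{align*}
For $1<j<k$ this means that
\begin{equation}\label{eq:Vj}
V_j\big((z-z_j)g\big)=B_j\big(g(0)+g(1)-1\big).
\end{equation}

\begin{lemma}\label{lem:triples}
If $\eta$ is sufficiently small, then every three-element set $S\subseteq[k]$ satisfies $V_S(v_S)>0$, and $V_h(v_S)<0$ for all $h\in S$.
\end{lemma}

\begin{proof}
Put $\kappa_{il}=z_i(1-z_l)+z_l(1-z_i)$, which is positive for $i\ne l$. Suppose that $h\in S$, that $1<h<k$, and that $S\setminus\{h\}=\{i,l\}$. Then \eqref{eq:Vj} gives $V_h(v_S)=-B_h\kappa_{il}<0$. If $1\in S$, then $e(v_S)\ge z_2+z_3$, so $V_1(v_S)<0$. If $k\in S$, then $e(v_S)\le1+z_{k-1}+z_{k-2}$, so $V_k(v_S)<0$.

Now write $S=\{i,j,l\}$ with $i<j<l$. As $\eta\to0$, the numbers $V_1(v_S)$ and $V_k(v_S)$ tend to $0$. By \eqref{eq:triple}, it therefore suffices to prove
\begin{equation}\label{eq:kappa}
B_j\kappa_{il}>B_i\kappa_{jl}+B_l\kappa_{ij}.
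\end{equation}
For $1<h<k$ we have $z_h/B_h=3^h$ and $(1-z_h)/B_h=3^{-h}$.

If $1<i$ and $l<k$, divide \eqref{eq:kappa} by $B_iB_jB_l$. It becomes $d(x+y)>d(x)+d(y)$, where $d(x)=3^x+3^{-x}$, $x=j-i$ and $y=l-j$. This holds because, for $x,y\ge1$,
\[
d(x+y)>3^{x+y}\ge\tfrac32(3^x+3^y)>d(x)+d(y).
\]
If $i=1$ and $l<k$, then \eqref{eq:kappa} reads $B_jz_l>B_lz_j$, that is, $3^l>3^j$. If $i>1$ and $l=k$, it reads $B_j(1-z_i)>B_i(1-z_j)$, that is, $3^{-i}>3^{-j}$. If $i=1$ and $l=k$, it reads $B_j>0$.
\end{proof}

Fix such an $\eta$. To define the cutoff, choose $s\in(0,z_2)$ close to $0$ and $s'\in(z_{k-1},1)$ close to $1$, so that
\[
\rho:=(1-z_2)(1-s)>1-z_3,\qquad\rho':=z_{k-1}s'>z_{k-2}.
\]
Set
\begin{equation}\label{eq:cutoff}
c(f):=\frac{f(1)}{\rho}-\frac{f(0)}{\rho'}-1.
\end{equation}

\begin{lemma}\label{lem:singles}
For the cutoff \eqref{eq:cutoff}, the following hold.
\begin{enumerate}
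\item Every vertex satisfies $c(v_S)\le0$.
\item Every $X_j$ is bounded and contains a point at which $V_j>0$.
\item The sets $X_1,\dots,X_k$ are pairwise disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $S=\{i,j,l\}$ with $i<j<l$. Then $l\ge3$ and $i\le k-2$, so
\[
v_S(1)\le(1-z_j)(1-z_l)\le(1-z_j)\rho,\qquad-v_S(0)\le z_iz_j\le z_j\rho'.
\]
Hence $c(v_S)\le(1-z_j)+z_j-1=0$.

(2) First let $1<j<k$, and write $f=(z-z_j)g$. If $f\in X_j$, then
\begin{equation}\label{eq:Xj}
g(0),g(1)\ge0,\qquad g(0)+g(1)\ge1,\qquad\frac{z_j}{\rho'}\,g(0)+\frac{1-z_j}\rho\,g(1)\le1.
\end{equation}
Conversely, \eqref{eq:Xj} implies that for $0<z<1$,
\begin{equation}\label{eq:gpos}
g(z)=g(0)(1-z)+g(1)z-z(1-z)\ge\min\{z,1-z\}-z(1-z)>0.
\end{equation}
So \eqref{eq:Xj} describes $X_j$ exactly, and $X_j$ is bounded. To find a point with $V_j>0$ when $j\ge3$, take $g(0)=0$ and $g(1)=\rho/(1-z_j)>1$. When $j=2$, take $g(1)=0$ and $g(0)=\rho'/z_2$, which exceeds $1$ because $k\ge4$.

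Next let $f=zg\in X_1$. Then $0\le g(1)\le\rho$, $g(z_2)\ge0$ and $e(g)\le2z_2$. The inequality
\[
(1-z_2)\big(1+z_2-e(g)\big)=g(1)-g(z_2)\le\rho
\]
bounds $e(g)$ from below. Since $g(1)$ and $e(g)$ are affine coordinates for $g$, the set $X_1$ is bounded. It contains $z(z-z_2)(z-s)$, where $c=0$ and $V_1=\eta(z_2-s)>0$.

Finally let $f=(z-1)g\in X_k$. Then $0\le g(0)\le\rho'$, $g(z_{k-1})\ge0$ and $e(g)\ge2z_{k-1}$. The inequality
\[
z_{k-1}\big(e(g)-z_{k-1}\big)=g(0)-g(z_{k-1})\le\rho'
\]
bounds $e(g)$ from above, so $X_k$ is bounded. It contains $(z-1)(z-z_{k-1})(z-s')$, where $c=0$ and $V_k=\eta(s'-z_{k-1})>0$.

(3) Suppose that $f\in X_i\cap X_j$ with $i<j$. The sign conditions defining $K_i$ and $K_j$ force $f$ to vanish at all of $z_i,z_{i+1},\dots,z_j$. Since $f$ is cubic and $k\ge4$, we have $(i,j)\ne(1,k)$. So one of $i,j$ lies strictly between $1$ and $k$, and \eqref{eq:gpos} shows that $f$ has exactly one root in $(0,1)$. This leaves only $(i,j)=(1,2)$ and $(i,j)=(k-1,k)$.

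In the first case, $f=(z-z_2)g$ with $g(0)=0$. By \eqref{eq:Xj} we have $g(1)\ge1$, so $c(f)\ge(1-z_2)/\rho-1>0$. In the second case, $f=(z-z_{k-1})g$ with $g(1)=0$. Then $g(0)\ge1$, so $c(f)\ge z_{k-1}/\rho'-1>0$. Both cases contradict $c(f)\le0$.
\end{proof}

\begin{proposition}\label{prop:three}
For $k\ge4$, $M(3,2k-1)\ge\binom k3$ and $M(3,2k)\ge\binom k3+k$.
\end{proposition}

\begin{proof}
If $v_S\in K_h$, then $h\in S$, and so $V_h(v_S)<0$ by Lemma~\ref{lem:triples}. Thus no vertex lies in any $X_h$, whatever the cutoff. By Lemmas~\ref{lem:triples} and~\ref{lem:singles}(1), all three-element patterns are isolated, both for $c=0$ and for the cutoff \eqref{eq:cutoff}. For the latter, Lemma~\ref{lem:singles} shows that the $k$ one-element patterns are isolated too. Apply Proposition~\ref{prop:criterion}.
\end{proof}

\subsection{Matching the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
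Step 1: widths $m\ge2n+1$. We have $r_2(k-1)=\binom k2+1$ and $r_3(k-1)=\binom k3+k$. Moreover,
\begin{align*}
r_2(k-2)&=\binom{k-1}2+1\le\binom k2&&(k\ge3),\\
r_3(k-2)&=\binom{k-1}3+k-1\le\binom k3&&(k\ge4).
\end{align*}
So Corollary~\ref{cor:upper} matches Propositions~\ref{prop:two} and~\ref{prop:three}.

Step 2: the five cases $(n,m)=(2,3),(2,4),(3,4),(3,5),(3,6)$. Put $d=m-n-1$. In each case $2^d\le n+1$, and the asserted value is $2^d$. The upper bound follows from Proposition~\ref{prop:upper}, since either $q\le n$ or $p\le d$.

For the lower bound, let $\Delta\subset\R^n$ be a simplex with vertices $x_1,\dots,x_{n+1}$ and barycentric coordinates $\lambda_1,\dots,\lambda_{n+1}$. Choose an affine map $(a_1,\dots,a_d)$ that sends the vertex set onto $\{\pm1\}^d$. Put $a=\sum_ia_i$ and
\[
G:=\frac12-d+\sum_{i=1}^d|a_i|-\sum_{j=1}^{n+1}\big(R+a(x_j)\big)\Relu(-\lambda_j).
\]
Substitute $|a_i|=2\Relu(a_i)-a_i$ and $\Relu(-\lambda_j)=\Relu(\lambda_j)-\lambda_j$. Since $\sum_j(R+a(x_j))\lambda_j=R+a$, the nonconstant affine terms cancel. So $G$ is a network of width $m$.

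Let $Q$ be a closed ball with $\Delta$ in its interior, and let $Z$ be the union of $\partial Q$ and the sets $Q\cap\{a_i=0\}$. On $Z\cap\Delta$ we have $\frac12-d+\sum_i|a_i|\le-\frac12$. Outside $\Delta$, the last sum in $G$ tends to infinity locally uniformly as $R\to\infty$. By compactness, $G<0$ on $Z$ for large $R$. Since $G(x_j)=\frac12$ for all $j$, vertices with different sign vectors lie in different bounded components of $Y_G(0)$.
\end{proof}

\section{Local maxima and bounded components in arbitrary dimension}\label{sec:high}

\subsection{Making every vertex a local maximum}

We prove a version of the lower bound in Theorem~\ref{thm:maxima} that also controls the heights of the maxima and how far the network drops around them.

\begin{proposition}\label{prop:peaks}
Let $k>n\ge1$. There are a network $F$ of width $2k-1$ on $\R^n$ and $\binom kn$ pairwise disjoint closed balls such that, for each of these balls $Q$:
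\begin{enumerate}
\item the value $h$ of $F$ at the center of $Q$ is an integer in $[0,(k-1)(2k)^n]$;
\item $F<h$ at all other points of $Q$, and $F<h-1$ on $\partial Q$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $z_j=2j$, $u_0=0$, and $u_l(f)=f(2l+1)$ for $1\le l<k$. Let $|S|=n$. For $1\le l<k$, the number $u_l(v_S)$ is a nonzero integer with sign $\theta_l(S)$ and absolute value at most $(2k)^n$. Hence
\[
h_S:=V_S(v_S)=\sum_{l=1}^{k-1}|u_l(v_S)|
\]
is an integer in the stated range. Any pattern $D\ne S$ has $\theta_l(D)\ne\theta_l(S)$ for some $1\le l<k$, so $V_D(v_S)\le h_S-2$.

Choose $\delta>0$ so small that the closed balls $Q_S$ of radius $\delta$ about the $v_S$ are pairwise disjoint, and $V_D<h_S-1$ on $Q_S$ for all $D\ne S$. This choice does not involve the weights.

We have $P_S(f)\ge2\sum_{j\in S}w_j|b_j(f)|$, and $\sum_{j\in S}|b_j(f)|$ is a norm of $f-v_S$. Since $V_S$ is affine and the weights of Lemma~\ref{lem:realize} tend to infinity, for large $R$ we get
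\[
V_S(f)-P_S(f)\le h_S-\frac2\delta\,\|f-v_S\|\qquad\text{for all }f,
\]
with equality at $v_S$. By Lemma~\ref{lem:max}, the network $F_R$ and the balls $Q_S$ have the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxima}]
The lower bound is contained in Proposition~\ref{prop:peaks}. Let $k\ge3n$. For $1\le i\le n-1$ we have $\binom{k-2}{i-1}\big/\binom{k-2}i=i/(k-1-i)\le\frac12$. Therefore
\[
r_n(k-2)\le\binom{k-2}n+2\binom{k-2}{n-1}\le\binom kn,
\]
and Corollary~\ref{cor:upper} gives the upper bound.
\end{proof}

\subsection{Separating many maxima with one threshold}

We give two lower bounds for $M$. The first is effective when $k$ is much larger than $n$.

\begin{lemma}\label{lem:sparse}
For $k\ge3n$,
\[
M(n,2k-1)\ge\binom{k-n+1}n\ge\binom kn\exp(-3n^2/k).
\]
\end{lemma}

\begin{proof}
Take any nodes, $u_0=1$, $u_1=\dots=u_{k-1}=0$ and $c=0$. Then $V_D=1$ and $X_D=K_D$ for all $D$. Let $S$ be an $n$-element subset of $[k]$ with no two consecutive elements, and suppose that $v_S\in K_D$. For each $1\le l<k$, at least one of $v_S(z_l)$ and $v_S(z_{l+1})$ is nonzero. Its sign equals both $\theta_l(D)$ and $\theta_l(S)$. Hence $D=S$, so $S$ is isolated. There are $\binom{k-n+1}n$ such sets, and Proposition~\ref{prop:criterion} gives the first inequality.

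For the second, use $1-x\ge\exp(-2x)$ on $[0,\frac12]$ to get
\[
\binom{k-n+1}n\Big/\binom kn=\prod_{i=0}^{n-1}\left(1-\frac{n-1}{k-i}\right)\ge\left(1-\frac{3n}{2k}\right)^n\ge\exp(-3n^2/k).\qedhere
\]
\end{proof}

When $k$ is proportional to $n$, this loses an exponential factor. To avoid that, we split the variables into about $\sqrt n$ blocks. The splitting loses only a subexponential factor in the number of local maxima, and it forces many of them to have the same height.

\begin{proposition}\label{prop:blocks}
For all $k>n\ge1$,
\[
M(n,2k-1)\ge\binom kn(2k)^{-2\lceil\sqrt n\rceil}.
\]
\end{proposition}

\begin{proof}
Step 1: choosing the blocks. Let $d=\lceil\sqrt n\rceil$. Since $d\le n\le d^2$, we can write $n=n_1+\dots+n_d$ with $1\le n_i\le d$. Given an $n$-element set $S\subseteq[k]$, cut $[k]$ just after the $(n_1+\dots+n_i)$th element of $S$, for each $1\le i<d$. This produces intervals of lengths $k_i\ge n_i$, with sum $k$, and the $i$th interval contains $n_i$ elements of $S$. At most $k^{d-1}$ length vectors occur, and each comes from at most $\prod_i\binom{k_i}{n_i}$ sets $S$. We may therefore fix a length vector with
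\begin{equation}\label{eq:blocks}
\prod_{i=1}^d\binom{k_i}{n_i}\ge\binom kn k^{1-d}.
\end{equation}

Step 2: building the network. If $k_i>n_i$, take the network $G_i$ on $\R^{n_i}$ and the $\binom{k_i}{n_i}$ balls given by Proposition~\ref{prop:peaks}. If $k_i=n_i$, take $G_i(x)=-\|x\|_1$, a network of width $2k_i$, together with the single ball of radius $2$ about the origin. Properties (1) and (2) of that proposition hold in this case too, with $h=0$. Define
\[
G(x_1,\dots,x_d)=G_1(x_1)+\dots+G_d(x_d),\qquad x_i\in\R^{n_i}.
\]
Since $k>n$, at least one block has $k_i>n_i$. So $G$ has width at most $2k-1$.

Step 3: choosing the threshold. Consider all products $Q=Q_1\times\dots\times Q_d$ of one ball from each block. They are compact and pairwise disjoint. The value $h$ of $G$ at the center of $Q$ is an integer in $[0,(k-1)(2k)^d]$, so at most $k(2k)^d$ values of $h$ occur. At a point of $\partial Q$, some $x_i$ lies in $\partial Q_i$, so $G<h-1$ there. Hence $Q$ contains a component of $Y_G(h-\frac12)$. By \eqref{eq:blocks}, some value $h$ is shared by at least $\binom knk^{-d}(2k)^{-d}$ of the products, and this proves the bound.
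\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Put $k=\lceil m/2\rceil$, so that $k\ge2n$ and $2k-1\le m\le2k$.

For the upper bound, let $\omega=n/(k-n+1)\le\min\{1,2n/k\}$. For $1\le i\le n$ we have $\binom k{i-1}\le\omega\binom ki$. Corollary~\ref{cor:upper} therefore gives
\[
M(n,m)\le\left(1+\frac n2\,\omega^2\right)\binom kn\le\left(1+\min\left\{\frac n2,\frac{n^2}k\right\}\right)\binom kn,
\]
which is stronger than required.

For the lower bound, put $\ell=\log\binom kn-\log M(n,m)$. If $k\le3n^2$, Proposition~\ref{prop:blocks} gives $\ell\le O(\sqrt n\log n)$. If $k\ge3n$, Lemma~\ref{lem:sparse} gives $\ell\le6n^2/m$. This settles the range $3n\le k\le3n^2$. For $k<3n$ the first estimate suffices, because then $\sqrt n\log n=O(n)=O(n^2/m)$. For $k>3n^2$ the second suffices, because then $n^2/m<1=O(\sqrt n\log n)$. All the implied constants are absolute.
\end{proof}

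\begin{proof}[Proof of Theorem~\ref{thm:rates}]
By Stirling's formula, $\log_2\binom kn=kH(n/k)+O(\log k)$. Together with Theorem~\ref{thm:uniform}, this gives the limit.

The bound $M(n,m)\le2^{\lfloor m/2\rfloor}$ is part of Corollary~\ref{cor:upper}. In the other direction, take $n=\lfloor m/4\rfloor$. Then
\[
\binom{\lceil m/2\rceil}n\ge\binom{2n}n\ge\frac{4^n}{2n+1},
\]
and Theorem~\ref{thm:uniform} gives $M(n,m)\ge2^{m/2-O(\sqrt m\log m)}$.
\end{proof}

\begin{remark}\label{rem:generic}
Each of our lower bounds for $M$ is witnessed by finitely many compact sets with disjoint interiors. The network is strictly below the threshold on the boundary of each set, and strictly above it somewhere inside. These conditions persist under small changes of the parameters and of the threshold. By \cite[Thm.~3 and Sec.~5]{GL}, almost every choice of parameters gives a generic, transversal network, and a given network has only finitely many nontransversal thresholds. Theorems~\ref{thm:exact}, \ref{thm:uniform} and~\ref{thm:rates} therefore remain true if $M(n,m)$ is defined using only generic, transversal networks and transversal thresholds in the sense of \cite{GL}.
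\end{remark}

\end{document}
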